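# A SIMPLE ANALYSIS OF VOCABULARY-PARTITION SPECULATIVE DECODING VIA TESTING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vocabulary partitioning makes tree-based speculative decoding compatible with watermark detection by drawing one draft token from each block of a partition. Anonymous (2026) proved that this procedure is unbiased and accepts a draft with probability at least $1-\mathrm{TV}(P,Q)$, the rate of single-sequence decoding with target $P$ and drafter $Q$. The comparison can fail on individual blocks, so the existing proof uses an induction to offset later losses against earlier gains. We show that this accounting is unnecessary. If every token is tested at least as often as in single-sequence decoding, then every token is accepted at least as often. Otherwise some block is tested less often, and that block alone bounds the probability of rejecting all drafts by $\mathrm{TV}(P,Q)$. The same idea proves the stronger theorem that ordered refinement never lowers the acceptance probability, and unbiasedness follows in one line.

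## 1 INTRODUCTION

Watermarks tie the output of a language model to recoverable pseudorandomness, so that its origin can later be tested (Aaronson, 2023; Dathathri et al., 2024). Speculative decoding speeds up generation by having a small model propose tokens for the target model to check (Chen et al., 2023; Leviathan et al., 2023). Its tree-based variants offer several proposals at each position (Miao et al., 2024; Jeon et al., 2024).

Anonymous (2026) combines these techniques by giving each branch its own block of the vocabulary. The main guarantee, Theorem 3.2 of that work, is that every such partition accepts a draft at least as often as single-sequence decoding. The difficulty is that a late branch is rarely reached, so its block may contribute less acceptance probability than it does in the baseline. The original proof, the only earlier one we know of, bounds each such deficit by a three-case inequality. It then bounds the accumulated surplus from below and shows by induction that the surplus covers every deficit. This leads to our question: *Can the guarantee be proved without comparing gains and losses across blocks?*

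It can. Verification fails only if every branch is reached and rejects, so one rarely reached branch is enough to make failure rare. Any block that obstructs the termwise comparison therefore proves the theorem on its own.

**Contributions.** The algorithm and the three theorems below are due to Anonymous (2026), whose numbering we keep. Our contribution is their proofs, under the original hypotheses.

- **Sampling efficiency.** After computing the acceptance probability of a token, we prove the main theorem in two cases of one line each.
- **Partition refinement.** The same two cases prove the stronger refinement theorem directly.
- **Unbiasedness.** The same token-level computation gives the output distribution, with no separate induction on the number of branches.

**Paper organization.** Section 2 fixes notation. Section 3 describes the procedure and states the guarantees, and Section 4 compares the proofs. App. A credits earlier work, and App. B contains the complete proofs, which use no outside results.

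## 2 PRELIMINARIES

**Total variation.** Let $P$ and $Q$ be distributions on a finite vocabulary $\mathcal W$, and write $x_+=\max\{x,0\}$. Since $(a-b)_+=a-\min\{a,b\}$, their total variation distance has three equal forms:

$$
\mathrm{TV}(P,Q)=\sum_w (P(w)-Q(w))_+=1-\sum_w\min\{P(w),Q(w)\}=\sum_w (Q(w)-P(w))_+ . \tag{1}
$$

For $P\ne Q$, the normalized positive part is $[P-Q]_+:=(P-Q)_+/\mathrm{TV}(P,Q)$.

**Unbiased watermarks.** A watermark decoder $\mathcal S$ maps a distribution $R$ and a pseudorandom variable $\zeta$ to a distribution $\mathcal S(R,\zeta)$. We assume throughout that it is *unbiased*, meaning $\mathbb E_\zeta[\mathcal S(R,\zeta)]=R$ for every $R$.

## 3 METHOD

Our analysis follows one quantity: the probability that a given token is submitted to an accept–reject test.

### 3.1 ALGORITHM DESCRIPTION

**Draft generation.** As in Anonymous (2026), the guarantees concern one generation step at an arbitrary fixed prefix. The prefix determines the target $P$, the draft distribution $Q$, and an ordered partition $(\mathcal W_1,\dots,\mathcal W_k)$ of $\mathcal W$ with every $Q(\mathcal W_i)>0$. Branch $i$ proposes

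$$
\tilde w_i\sim\mathcal S(Q^{(i)},\zeta^{(i)}),\qquad Q^{(i)}(w):=\frac{Q(w)\,\mathbf 1\{w\in\mathcal W_i\}}{Q(\mathcal W_i)} .
$$

**Draft verification.** Put $P^{(0)}=P$ and $P^{(i)}=[P^{(i-1)}-Q^{(i)}]_+$. The drafts are tested in order. Using a uniform threshold $u_i\in[0,1]$, branch $i$ accepts if

$$
u_i<\min\{1,\;P^{(i-1)}(\tilde w_i)/Q^{(i)}(\tilde w_i)\}.
$$

The first accepted draft is output, and testing stops. If all $k$ drafts are rejected, the output is a *residual sample* from $\mathcal S(P^{(k)},\zeta^{(0)})$. When $P^{(i-1)}=Q^{(i)}$, branch $i$ almost surely does not reject, and we let $P^{(i)}$ be any fixed distribution.

The variables $\zeta^{(0)},\dots,\zeta^{(k)}$, the thresholds, and the auxiliary randomness used for each sample are mutually independent. The thresholds may be fresh or pseudorandom.

### 3.2 THEORETICAL GUARANTEES

**Setup and notation.** Let $P'_\zeta$ be the law of the output given the collection $\zeta$ of pseudorandom variables. All other probabilities include the average over $\zeta$. Let $Z_i$ be the probability that the first $i$ drafts are all rejected, with $Z_0=1$.

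The distributions $Q^{(i)}$ and $P^{(i)}$ are not random. By independence and the unbiasedness of $\mathcal S$, the draft $\tilde w_i$ therefore has law $Q^{(i)}$ given that branch $i$ is reached. Likewise, the residual sample has law $P^{(k)}$ given that it is needed. Hence a token $w\in\mathcal W_i$ is tested with probability

$$
T(w):=Z_{i-1}Q^{(i)}(w)=c_i\,Q(w),\qquad c_i:=\frac{Z_{i-1}}{Q(\mathcal W_i)} . \tag{2}
$$

We call $T(w)$ its *testing probability*. Single-sequence decoding is the case $k=1$, where $T=Q$.

**Unbiasedness.** The first guarantee identifies the output distribution.

**Theorem 3.1** (Unbiasedness). *The output has law $P$, that is, $\mathbb E_\zeta[P'_\zeta]=P$.*

**Improved sampling efficiency.** The main guarantee concerns how often the output comes from a draft.

**Definition 3.1** (Sampling efficiency). *Write $A_k:=1-Z_k$ for the probability that some draft is accepted.*

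This also equals the probability that the output lies in $\{\tilde w_1,\dots,\tilde w_k\}$ (Remark B.1).

**Theorem 3.2** (Improved sampling efficiency). *For all $P$ and $Q$, and every ordered partition into $k$ blocks of positive $Q$-mass,*

$$
A_k\ \ge\ 1-\mathrm{TV}(P,Q)\ =\ A_1 .
$$

The proof counts acceptances if every $c_i\ge1$. Otherwise it counts the rejections in a single block with $c_i<1$.

*Remark 3.1.* The second case does occur. Take $P=(\frac12,\frac12,0)$, $Q=(\frac13,\frac13,\frac13)$, and blocks $\{1\},\{2,3\}$. Then $c_2=\frac34$. The second block contributes acceptance probability $\frac14$, below its baseline contribution of $\frac13$. However, it is reached and rejects with probability only $\frac14\le\mathrm{TV}(P,Q)=\frac13$, which already gives the conclusion.

### 3.3 EFFECTS OF THE BRANCHING FACTOR

**Subdividing blocks.** An *ordered refinement* of $(\mathcal W_1,\dots,\mathcal W_k)$ splits each block into one or more pieces. It lists the pieces of $\mathcal W_1$ first, then those of $\mathcal W_2$, and so on. As before, each piece must have positive $Q$-mass for its branch to be defined.

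**Theorem 3.3** (Improved sampling efficiency under partition refinement). *Let $\Pi'$ be an ordered refinement of $\Pi$, and let $A_{k'}$ and $A_k$ be their respective sampling efficiencies. Then $A_{k'}\ge A_k$.*

The proof compares the two testing probabilities and applies the single-block bound at the last place where the refined one is smaller.

## 4 DISCUSSION

Both the original analysis and ours begin by computing acceptance probabilities, which we do in Lemma B.1. They differ in what is needed beyond that computation.

| Result | Anonymous (2026), App. C | This paper, App. B |
|---|---|---|
| Theorem 3.1 | A separate induction on $k$ | One identity |
| Theorem 3.2 | A three-case bound on block deficits, a lower bound on the cumulative surplus, and a two-case induction | Two one-line cases |
| Theorem 3.3 | Block maps, a three-case proof of their monotonicity, Theorem 3.2 for restricted targets, and composition of the maps | The same two cases, split at one block |

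Beyond the lemma, our comparisons use only that $\min\{t,p\}$ and $(t-p)_+$ are nondecreasing in $t$, and that $T$ is proportional to $Q$ on each block. We do not revisit the original results on watermark strength or detection.

## A RELATED WORK

**Speculative decoding.** The single-draft acceptance rate, and the decomposition of the target into accepted and residual mass, go back to Leviathan et al. (2023) and Chen et al. (2023). Miao et al. (2024) and Jeon et al. (2024) test several drafts against successive residuals and prove that the target is preserved. QuotaAccept (2026) bounds accepted mass by reach probability times draft probability, in order to study optimal sequential verification of candidates from a common distribution.

**Greedy rejection sampling.** Tracking the unnormalized residual together with the survival probability, as Lemma B.1 does, is standard in greedy rejection sampling (Harsha et al., 2010). Kobus & Gündüz (2025) point out the connection with speculative decoding. Flamich & Theis (2023) restrict the proposal to nested sets, and their level increments are the analogues of our $c_i$.

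**Watermarking with speculative decoding.** Hu & Huang (2024), Dathathri et al. (2024), and He et al. (2026) treat single-sequence drafts. Liu et al. (2026) give a different multi-draft scheme based on Poisson processes. The closest work is Anonymous (2026). Its App. C.2 observes that earlier branches only rescale the residual on a later block, and it derives Lemma B.1(a) summed over a block. We rederive this for completeness and claim no novelty for the lemma. To our knowledge, the new step is the single-block rejection bound used in Apps. B.3 and B.4.

## B PROOFS OF MAIN RESULTS

### B.1 TOKEN-LEVEL PROBABILITIES

**Lemma B.1.** *Each token $w$ is*

- *(a) tested and accepted with probability $\min\{T(w),P(w)\}$;*
- *(b) tested and rejected with probability $(T(w)-P(w))_+$;*
- *(c) output as the residual sample with probability $(P(w)-T(w))_+$.*

*Proof.* Once reached, branch $j$ rejects with probability $\sum_v(Q^{(j)}(v)-P^{(j-1)}(v))_+$. By (1), this is the normalizing constant in the definition of $P^{(j)}$. Therefore

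$$
Z_jP^{(j)}=\big(Z_{j-1}P^{(j-1)}-Z_{j-1}Q^{(j)}\big)_+ ,
$$

where both sides vanish if $Z_j=0$. The subtracted vector equals $T$ on $\mathcal W_j$ and zero elsewhere. So for $w\in\mathcal W_i$, the quantity $Z_jP^{(j)}(w)$ equals $P(w)$ for $j<i$ and $(P(w)-T(w))_+$ for $j\ge i$.

Taking $j=k$ gives (c). Taking $j=i-1$ shows that $w$ is accepted with probability

$$
Z_{i-1}\min\{Q^{(i)}(w),P^{(i-1)}(w)\}=\min\{T(w),P(w)\},
$$

which is (a). Subtracting this from $T(w)$ gives (b). □

*Remark B.1.* By (b) and (c), almost surely every rejected draft satisfies $T(w)>P(w)$, while a residual sample satisfies $T(w)<P(w)$. A residual sample thus never repeats a draft, and $A_k$ is also the probability that the output belongs to the draft set.

### B.2 PROOF OF THEOREM 3.1

*Proof.* By Lemma B.1(a) and (c),

$$
\mathbb E_\zeta[P'_\zeta(w)]=\min\{T(w),P(w)\}+(P(w)-T(w))_+=P(w). \qquad\square
$$

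### B.3 PROOF OF THEOREM 3.2

*Proof.* If every $c_i\ge1$, then $T\ge Q$, and Lemma B.1(a) gives

$$
A_k=\sum_w\min\{T(w),P(w)\}\ \ge\ \sum_w\min\{Q(w),P(w)\}=1-\mathrm{TV}(P,Q).
$$

Equality holds for $k=1$, where $T=Q$.

Otherwise some $c_i<1$, so $T\le Q$ on $\mathcal W_i$. Rejecting all drafts requires rejecting the one from $\mathcal W_i$, and Lemma B.1(b) gives

$$
1-A_k\ \le\ \sum_{w\in\mathcal W_i}(T(w)-P(w))_+\ \le\ \sum_w(Q(w)-P(w))_+=\mathrm{TV}(P,Q). \qquad\square
$$

### B.4 PROOF OF THEOREM 3.3

*Proof.* Let $T$ and $T'$ be the testing probabilities under $\Pi=(\mathcal W_1,\dots,\mathcal W_k)$ and $\Pi'$. If $T'\ge T$ everywhere, summing Lemma B.1(a) over $w$ gives $A_{k'}\ge A_k$.

Otherwise, let $V$ be the last block of $\Pi'$ containing a token with $T'(w)<T(w)$. Let $\mathcal W_i$ be the block of $\Pi$ containing $V$, and put $U=\mathcal W_1\cup\dots\cup\mathcal W_i$. By the choice of $V$, we have $T'\ge T$ outside $U$. By (2), both $T$ and $T'$ are constant multiples of $Q$ on $V$, so $T'\le T$ throughout $V$.

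Under $\Pi'$, the block $V$ and all its predecessors lie in $U$. Hence, if no token of $U$ is accepted, the draft from $V$ is tested and rejected. By Lemma B.1(b), the latter event has probability

$$
\sum_{w\in V}(T'(w)-P(w))_+\ \le\ \sum_{w\in\mathcal W_i}(T(w)-P(w))_+=Z_i ,
$$

where $Z_i$ refers to $\Pi$. Thus $\Pi'$ accepts a token of $U$ with probability at least $1-Z_i$, and $\Pi$ does so with probability exactly $1-Z_i$. Adding the tokens outside $U$ by Lemma B.1(a) yields

$$
A_{k'}\ \ge\ 1-Z_i+\sum_{w\notin U}\min\{T'(w),P(w)\}\ \ge\ 1-Z_i+\sum_{w\notin U}\min\{T(w),P(w)\}=A_k . \qquad\square
$$
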